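# On the Log-Concavity of One-Dimensional Transport with Finite Samples: Equal Densities Minimize the Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing two densities through the Wasserstein distance of their samples presupposes that this distance grows as the densities separate. Jang et al. (2026) showed that its mean is smallest at equal rates for two constant-rate Poisson processes, and left time-varying rates unresolved. We prove an exact finite-sample counterpart of Prékopa's theorem. When the pooled distribution is held fixed, the probability that the transport flow between two samples stays in a prescribed band is log-concave in the difference of the two distributions. This holds for every sample size, every band and every pair of distributions on the line, and for Poisson processes with arbitrary time-varying rates. Consequently, the Wasserstein distance increases strictly in the Laplace transform order as the density difference is scaled up, and every weighted maximum of the flow increases stochastically. A second inequality, of Brunn–Minkowski type, holds for every transport cost on every space. It extends the monotonicity to $W_p$ for the sharp range $1\le p\le 2$.

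## 1 Introduction

Transport distances between samples clearly respond when one density is moved away from another. It is less evident that they respond correctly when two densities share a support and differ only in their values. Jang et al. (2026) raised this issue for spike trains, and regarded one question as the most important: is the finite-sample Wasserstein distance minimized when the densities agree? They gave a positive answer for the mean distance between two constant-rate Poisson processes whose rates have a fixed harmonic mean. For time-varying rates they obtained an integral representation, but no comparison.

Some quantity must be held fixed, since concentrating both densities near one point makes the distance arbitrarily small. We fix the pooled distribution $\rho=(\mu+\nu)/2$, which describes the data once the sample labels are erased. The question is then how the law of the transport depends on the difference $h=(\mu-\nu)/2$.

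Our main theorem states that the probability of the transport flow staying in a band is a log-concave function of $h$. For large samples and small differences, the flow approaches a Brownian bridge translated by a linear function of $h$. In that limit, log-concavity follows from Prékopa (1973), and monotonicity from Anderson (1955). With finite samples, changing $h$ is no longer a translation. The Gaussian conclusions then fail for general symmetric convex sets, and they fail for bands after conditioning on the pooled points (Section 4). For bands without conditioning, they hold exactly.

The finite-sample results we know of concern means or special bands. Bellemare et al. (2017) showed that the expected Wasserstein loss to a fixed target need not be minimized at that target. Fatras et al. (2021) and Papp and Sherlock (2022) studied centered losses, and Xu (2026) found an exact representation of the mean matching cost. For the constant band of the Kolmogorov–Smirnov statistic, Lehmann (1951) computed the case of two points per sample, while Gordon and Klebanov (2010) and Bubeliny (2011) examined particular thresholds. Discrete Prékopa–Leindler inequalities, such as that of Klartag and Lehec (2019), interpolate between lattice points, whereas we interpolate between the rates that generate them.

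The proof of the main theorem is self-contained. Its induction hypothesis bounds a quadratic form on the kernel of a linear form. We borrow this pattern from Lorentzian polynomials (Brändén and Huh 2020), and it also resembles the second-order inequalities of Hillion and Johnson (2017). The new ingredient is a correction term that lets the two densities move in opposite directions.

Section 2 fixes notation, and Section 3 states the results. Section 4 gives exactly computable examples that mark their limits. Appendix A contains the proofs.

## 2 Background

Let $\mu,\nu$ be probability measures on $\mathbb R$, possibly with atoms. Under $\mathbb P_{\mu,\nu}$, let $x_1\le\dots\le x_N$ and $y_1\le\dots\le y_N$ be the sorted values of two independent i.i.d. samples from $\mu$ and $\nu$. Optimal transport matches $x_k$ with $y_k$. The signed number of matched pairs that cross $t$ is the *flow*

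$$S(t)=\#\{k:x_k\le t\}-\#\{k:y_k\le t\}.$$

The Wasserstein distances between the two empirical measures are

$$W=\frac1N\sum_{k=1}^N|x_k-y_k|=\frac1N\int_{\mathbb R}|S(t)|\,dt,\qquad W_p^p=\frac1N\sum_{k=1}^N|x_k-y_k|^p .$$

A *band* is a set of paths

$$\mathcal B=\{S:\ \ell(t)\le S(t)\le u(t)\text{ for all }t\},$$

where $\ell,u:\mathbb R\to[-\infty,\infty]$ are arbitrary functions. It is *symmetric* if $\ell=-u$.

To scale the density difference while keeping $\rho$ fixed, put

$$\mu_\theta=\rho+\theta h,\qquad \nu_\theta=\rho-\theta h,\qquad -1\le\theta\le1,$$

and write $\mathbb P_\theta,\mathbb E_\theta$ for sampling from $(\mu_\theta,\nu_\theta)$. Thus $\theta=1$ gives the original pair, and $\theta=0$ gives equal distributions. In between, each point is drawn from the wrong distribution with probability $(1-\theta)/2$.

A statistic $U\ge0$ *increases stochastically* if $\mathbb P_\theta(U\le c)$ is nonincreasing in $\theta\in[0,1]$ for every $c$. It *increases in Laplace order* if $\mathbb E_\theta e^{-sU}$ is nonincreasing in $\theta\in[0,1]$ for every $s>0$. The second property is weaker. By integrating over $s$ or taking limits, it still implies that the means of $U^\alpha$ for $0<\alpha\le1$, and of $\log(1+U)$, are nondecreasing.

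## 3 Density Difference Encoding in Sample Transport

Section 3.1 states the log-concavity theorem, and Section 3.2 applies it to the Wasserstein distance. Sections 3.3 and 3.4 treat time-varying Poisson rates and general costs.

### 3.1 Log-Concavity in the Density Difference

**Theorem 3.1.** *Fix $N\ge1$, a probability measure $\rho$ on $\mathbb R$, and a band $\mathcal B$. The function*

$$\Psi(h)=\mathbb P_{\rho+h,\,\rho-h}(S\in\mathcal B)$$

*is log-concave on the convex set of signed measures $h$ for which $\rho\pm h$ are probability measures. That is, for $0<\lambda<1$,*

$$\Psi\big((1-\lambda)h+\lambda h'\big)\ \ge\ \Psi(h)^{1-\lambda}\,\Psi(h')^{\lambda}.$$

**Proof.** See Appendices A.1–A.3. $\square$

The measure $h$ may change sign arbitrarily often on a common support, or it may separate the supports completely. Rate differences and support differences are therefore covered by the same inequality. For any monitoring rule given by a band, the differences that escape detection with probability at least a given level form a convex set.

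For symmetric bands, we obtain the counterpart of Anderson's inequality.

**Corollary 3.2.** *If $\mathcal B$ is symmetric, then $\mathbb P_\theta(S\in\mathcal B)$ is even and log-concave in $\theta$, and nonincreasing on $[0,1]$. In particular, $\sup_t w(t)|S(t)|$ increases stochastically for every weight function $w\ge0$.*

**Proof.** See Appendix A.3. $\square$

### 3.2 Monotonicity of the Wasserstein Distance

The exponential of minus an integrated flow cost is the probability of staying in a suitable random band. Corollary 3.2 therefore applies to such costs.

**Theorem 3.3.** *Let $N\ge1$, and let $\mu,\nu$ be arbitrary probability measures on $\mathbb R$.*

*(a) Let $V:\mathbb R\times\mathbb N\to[0,\infty)$ be measurable and nondecreasing in its second argument, with $V(t,0)=0$. Then $\int V(t,|S(t)|)\,dt$ increases in Laplace order.*

*(b) If $\mu\ne\nu$, then $\mathbb E_\theta e^{-sW}$ is strictly decreasing on $[0,1]$ for every $s>0$. In particular,*

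$$\mathbb E_{\mu,\nu}\,e^{-sW}\ <\ \mathbb E_{\rho,\rho}\,e^{-sW}.$$

*If $\mu$ and $\nu$ also have finite means, then $\mathbb E_\theta W$ is strictly increasing on $[0,1]$.*

**Proof.** See Appendix A.4. $\square$

Among all pairs with a given pooled distribution, the equal pair is thus the unique minimizer, at every sample size. Part (a) requires no convexity of $V$. It includes $\int|S|^q\,dt$ for every $q>0$, as well as saturating costs.

**The sliced distance.** Let $\mu\ne\nu$ be distributions on $\mathbb R^d$ with finite means. Their characteristic functions differ on a nonempty open set, so their projections differ for a set of directions of positive measure. Integrating part (b) over directions shows that the expected sliced Wasserstein distance is strictly increasing in $\theta$.

### 3.3 Time-Varying Rate Cases

Now let $\rho(t)\ge0$ be a locally integrable rate on $[0,\infty)$, and let $h(t)$ be measurable with $|h|\le\rho$. Consider independent Poisson processes with rates $\rho+h$ and $\rho-h$, and let $S(t)$ be the difference of their counts on $[0,t]$. Their expected total counts need not agree. Write $x_k,y_k$ for the spike times, with value $\infty$ if there is no $k$-th spike.

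**Proposition 3.4.** *For every band $\mathcal B$, the probability of $\{S\in\mathcal B\}$ is log-concave in $h$. Corollary 3.2 and Theorem 3.3(a) hold for the rates $\rho\pm\theta h$. In particular, for every recording length $T$, the total transport distance*

$$\sum_{k\ge1}\big|\min(x_k,T)-\min(y_k,T)\big|=\int_0^T|S(t)|\,dt$$

*increases in Laplace order.*

**Proof.** See Appendix A.5. $\square$

For example, consider a decoder that responds when the difference of two spike counts first exceeds a time-dependent threshold in absolute value. Not having responded before a given time is a symmetric band event. Scaling up the rate difference therefore makes the response stochastically earlier, even if that difference keeps reversing sign.

### 3.4 General Costs and Higher Dimensions

For $p>1$, the cost $W_p^p$ is not of the form treated in Theorem 3.3(a). We handle it with a second inequality, which varies one distribution at a time and needs no geometry. For a measurable cost $c:\mathcal X\times\mathcal Y\to[0,\infty]$ on arbitrary measurable spaces, define

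$$K(\mu,\nu)=\Big(\mathbb E_{\mu,\nu}\exp\Big[-\min_{\pi\in\mathfrak S_N}\sum_{k=1}^N c(x_k,y_{\pi(k)})\Big]\Big)^{1/N}.$$

**Theorem 3.5.** *The function $K$ is concave in $\mu$ for fixed $\nu$, and concave in $\nu$ for fixed $\mu$.*

**Proof.** See Appendix A.6. $\square$

If the second sample is deterministic, this follows directly from the theorem of Brändén and Huh on M-convex functions. The additional content is that concavity survives averaging over that sample, although an average of log-concave functions is usually not log-concave.

**Corollary 3.6.** *Let $N\ge1$ and $s>0$.*

*(a) For $\mu\ne\nu$ on $\mathbb R$ and $1\le p\le2$, the function $\mathbb E_\theta e^{-sW_p^p}$ is strictly decreasing on $[0,1]$.*

*(b) Let $\nu$ be uniform on a sphere or flat torus of any dimension. For every $\mu$, every $p\ge1$ and every $r\ge0$,*

$$\mathbb E_{\mu,\nu}e^{-sW_p^p}\le\mathbb E_{\nu,\nu}e^{-sW_p^p},\qquad \mathbb P_{\mu,\nu}(W_\infty\le r)\le\mathbb P_{\nu,\nu}(W_\infty\le r).$$

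*Here $W_\infty$ is the smallest possible length of the longest edge in a perfect matching of the samples.*

**Proof.** See Appendix A.7. $\square$

## 4 Examples

### 4.1 Two Points per Sample

Let $N=2$, let $\rho$ be atomless, and put $\delta(t)=h((-\infty,t])$. The formula of Lehmann (1951) reads

$$\mathbb P_{\rho+h,\rho-h}\Big(\sup_t|S(t)|\le1\Big)=\frac23-8\int\delta^2\,d\rho .$$

This is concave in $h$, in agreement with Theorem 3.1.

### 4.2 A Three-Point Example

Let $\mu$ be the point mass at $0$, and let $\nu$ be uniform on $\{-1,1\}$. Then $\rho$ has masses $\frac14,\frac12,\frac14$ at $-1,0,1$. This pair rules out three stronger statements.

**Stochastic order for $W$.** For every $N$, we have $W=1$ almost surely under $\mathbb P_1$, whereas $W=2$ has positive probability under $\mathbb P_0$. Hence $\mathbb P_1(W\le1)>\mathbb P_0(W\le1)$. Theorem 3.3 cannot be upgraded to stochastic order, and the bands of Theorem 3.1 cannot be replaced by arbitrary symmetric convex sets.

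**Exponents above two.** For $N=1$, we have $\mathbb E_1W_p^p=1$ and $\mathbb E_0W_p^p=\frac12+2^{p-3}$. The latter is larger when $p>2$, so the range in Corollary 3.6(a) is sharp.

**Other discrepancies.** For $N=2$, the two sample means coincide with probability $1/2$ under $\mathbb P_1$, and with probability $\binom84 2^{-8}=35/128$ under $\mathbb P_0$. Letting $s\to\infty$ shows that the distance between sample means does not increase in Laplace order.

### 4.3 Conditioning on the Pooled Spikes

In the Poisson model, condition on there being exactly two pooled spikes, at times where $h/\rho$ takes the values $g_1$ and $g_2$. The flow stays in $[-1,1]$ with conditional probability $(1-\theta^2g_1g_2)/2$. This increases with $\theta$ when $g_1g_2<0$. The analogue of Proposition 3.4 for a simple random walk with time-dependent biases is therefore false. The randomness of the spike times is essential.

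### 4.4 Constant Rates

Jang et al. use the first $N$ spikes of each train and fix the harmonic mean of the rates. In our notation, their mean interspike intervals are $m(1\pm\theta)$. The vector of differences of interspike intervals is

$$m\big[(\xi-\zeta)+\theta(\xi+\zeta)\big],$$

where $\xi,\zeta$ have independent standard exponential entries. Given $\xi+\zeta$, the vector $\xi-\zeta$ is uniform on a symmetric box. Since $W$ is a norm of the displayed vector, Anderson's classical theorem shows that $W$ increases stochastically in this model. Constant rates thus hide a translation structure that general rates lack.

## 5 Conclusion

We have shown that band probabilities for one-dimensional sample transport are log-concave in the density difference. As a result, at a fixed pooled distribution, equal densities uniquely minimize the finite-sample Wasserstein distance in Laplace order. The minimality also holds for Poisson processes with arbitrary time-varying rates observed over a window. We have not treated time-varying rates when each train is stopped at its $N$-th spike. It would also be useful to know which convex sets beyond bands satisfy Theorem 3.1.

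## A Derivations and Proofs

### A.1 Reduction to a Polynomial

We first reduce a band to countably many constraints. For each integer $k$, let $A_k=\{t:k\notin[\ell(t),u(t)]\}$. Form a countable set $A_k'\subseteq A_k$ from a countable dense subset of $A_k$ together with the points of $A_k$ that are isolated from the right. Every interval $[t,t')$ that meets $A_k$ also meets $A_k'$.

The level sets of $S$ are unions of such intervals. Hence $S\in\mathcal B$ exactly when the constraints hold on $\bigcup_kA_k'$. This event is measurable, and it is a decreasing limit of events involving finitely many times. Log-concavity passes to pointwise limits, so it suffices to treat constraints at times $t_1<\dots<t_{n-1}$.

Let $a_k,b_k$ be the masses that $\mu,\nu$ give to the $k$-th of the cells

$$(-\infty,t_1],\quad (t_1,t_2],\quad\dots,\quad(t_{n-1},\infty).$$

For a formal power series in $X,Y$, let $\Pi_k$ delete the monomials $X^iY^j$ with $i-j\notin[\ell(t_k),u(t_k)]$. By the multinomial formula, the probability of meeting all constraints is $(N!)^2Z(a,b)$, where $Z(a,b)$ is the coefficient of $X^NY^N$ in

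$$e^{a_nX+b_nY}\,\Pi_{n-1}\Big(\cdots\Pi_2\big(e^{a_2X+b_2Y}\,\Pi_1(e^{a_1X+b_1Y})\big)\Big).\tag{1}$$

The function $Z$ is a polynomial with nonnegative coefficients.

### A.2 The Induction Hypothesis

Consider series $f=\sum_{i,j\ge0}f_{ij}(\theta)X^iY^j$ whose coefficients are real polynomials in $\theta$. The derivative $\partial=\partial/\partial\theta$ commutes with multiplication by $X$ and by $Y$. A *test operator* is

$$D=\partial+c_0+c_1X+c_2Y+c_3XY,\qquad c_0,\dots,c_3\in\mathbb R,$$

and we set $\sigma(D)=c_1+c_2$.

Given $f$ and a point $(i,j)$, write $[R]$ for the coefficient of $X^iY^j$ in $Rf$, evaluated at $\theta=0$. Here $R$ is any polynomial in $\partial,X,Y$. Thus $[XR]$ at $(i,j)$ equals $[R]$ at $(i-1,j)$. Coefficients with a negative index are zero.

A *wedge* is a set

$$\Sigma=\{(i,j)\in\mathbb N^2:\ i\ge i_0,\ j\ge j_0,\ \ell\le i-j\le u\},$$

where $i_0,j_0\ge0$ are integers and $\ell,u$ are integers or infinite. It is a *quadrant* if $\ell=-\infty$ and $u=\infty$. Call $f$ *admissible* if there is a wedge $\Sigma$, possibly empty, with these two properties.

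**(H1)** We have $f_{ij}(0)>0$ on $\Sigma$, and $f_{ij}\equiv0$ outside $\Sigma$.

**(H2)** At every point of $\Sigma$, every test operator satisfies

$$[D]=0\quad\Longrightarrow\quad[D^2]\le\sigma(D)^2\,[XY].$$

The definition is symmetric under exchanging $X$ and $Y$.

**Lemma A.1.** *Let $a,b>0$ and $\eta\in\mathbb R$.*

*(a) The series $e^{aX+bY}$ is admissible.*

*(b) If $f\ne0$ is admissible, then so is $e^{aX+bY}f$, and its wedge is a quadrant.*

*(c) If $f$ is admissible and its wedge is a quadrant, then $e^{\theta\eta(X-Y)}f$ is admissible.*

*(d) If $f$ is admissible, then so is $\Pi_kf$.*

**Proof of (a).** Here $\partial f=0$, and the normalized bracket $\langle R\rangle=[R]/[1]$ factorizes over $X$ and $Y$. Put

$$\bar x=i/a,\qquad \bar y=j/b,\qquad v=i/a^2\le\bar x^2,\qquad w=j/b^2\le\bar y^2 .$$

For $\tilde X=X-\bar x$ and $\tilde Y=Y-\bar y$, we have $\langle\tilde X\rangle=\langle\tilde Y\rangle=0$, $\langle\tilde X^2\rangle=-v$ and $\langle\tilde Y^2\rangle=-w$. A test operator with $[D]=0$ can be written as $D=\partial+\alpha\tilde X+\beta\tilde Y+\gamma\tilde X\tilde Y$. Then

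$$\langle D^2\rangle=\gamma^2vw-\alpha^2v-\beta^2w,\qquad \sigma:=\sigma(D)=\alpha+\beta-\gamma(\bar x+\bar y).$$

If $ij=0$, then $\langle D^2\rangle\le0$ and (H2) holds. Otherwise, Cauchy–Schwarz gives

$$\gamma^2(\bar x+\bar y)^2=(\alpha+\beta-\sigma)^2\le\big(\alpha^2v+\beta^2w+\sigma^2\bar x\bar y\big)\Big(\frac1v+\frac1w+\frac1{\bar x\bar y}\Big).$$

The last factor, multiplied by $vw$, is at most $\bar y^2+\bar x^2+\bar x\bar y\le(\bar x+\bar y)^2$. Hence $\gamma^2vw\le\alpha^2v+\beta^2w+\sigma^2\bar x\bar y$. Since $\langle XY\rangle=\bar x\bar y$, this is (H2).

**Proof of (b).** We first show that $(1+\varepsilon X)f$ is admissible for every $\varepsilon>0$.

Its support is $\Sigma\cup(\Sigma+(1,0))$. If $u=\infty$, this is $\Sigma$. Otherwise, replace $j_0$ by $\max(j_0,i_0-u)$, which does not change $\Sigma$. The new support is then the same wedge with $u+1$ in place of $u$. This gives (H1).

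Fix $(i,j)$ in the new wedge. All brackets below refer to $f$ at this point. Let $D$ satisfy $[(1+\varepsilon X)D]=0$, and put

$$\sigma=\sigma(D),\qquad m_1=[XY]\ge0,\qquad m_2=[X^2Y]\ge0 .$$

We must prove

$$[(1+\varepsilon X)D^2]\le\sigma^2(m_1+\varepsilon m_2).\tag{2}$$

For $q=\alpha+\beta Y$ with real $\alpha,\beta$, define the test operators

$$D_0=D-\varepsilon Xq,\qquad D_1=D+q .$$

They satisfy $\sigma(D_0)=\sigma-\varepsilon\alpha$ and $\sigma(D_1)=\sigma+\beta$. Direct expansion gives

$$D_0+\varepsilon XD_1=(1+\varepsilon X)D,\qquad D_0^2+\varepsilon XD_1^2=(1+\varepsilon X)(D^2+\varepsilon Xq^2).\tag{3}$$

We claim that $\alpha,\beta$ can be chosen so that

$$[XD_1]=0,\qquad \alpha m_1=\beta m_2,\tag{4}$$

$$[D_0^2]\le(\sigma-\varepsilon\alpha)^2m_1,\qquad [XD_1^2]\le(\sigma+\beta)^2m_2 .\tag{5}$$

By (3), the first condition in (4) also gives $[D_0]=0$. There are three cases.

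*Case 1: both $(i,j)$ and $(i-1,j)$ lie in $\Sigma$.* Then $[X]>0$. Take $(\alpha,\beta)$ to be a multiple of $(m_2,m_1)$, or of $(1,0)$ if $m_1=m_2=0$. Since $[XD_1]=[XD]+\alpha[X]+\beta m_1$, the multiple can be chosen to give (4). Then (5) is (H2) at the two points.

*Case 2: only $(i,j)$ lies in $\Sigma$.* Then $i=i_0$ or $i-j=\ell$. In either situation, every monomial with more factors $X$ than $Y$ has zero bracket, whatever its power of $\partial$. In particular, $m_2=0$. Take $\alpha=0$ and $\beta=-c_2$, so that $D_1=\partial+c_0+c_1X+c_3XY$. Then $[XD_1]=[XD_1^2]=0$. This gives (4) and the second inequality of (5). The first is (H2) at $(i,j)$.

*Case 3: only $(i-1,j)$ lies in $\Sigma$.* Then $i-j=u+1$ and $[X]>0$. Every monomial with at least as many factors $Y$ as $X$ has zero bracket. In particular, $m_1=0$. Take $\beta=0$ and $\alpha=-[XD]/[X]$, which gives (4). The second inequality of (5) is (H2) at $(i-1,j)$. Moreover, $0=[D_0]=(c_1-\varepsilon\alpha)[X]$, so $D_0$ involves only $\partial,1,Y,XY$. Hence $[D_0^2]=0$, which gives the first inequality.

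This proves the claim. By the second condition in (4),

$$\kappa:=\varepsilon\alpha^2m_1+\beta^2m_2=\alpha\beta(m_1+\varepsilon m_2),$$

and the first expression shows that $\kappa\ge0$. Add the first inequality of (5) to $\varepsilon$ times the second. The terms linear in $\sigma$ cancel by (4), leaving

$$[D_0^2]+\varepsilon[XD_1^2]\le\sigma^2(m_1+\varepsilon m_2)+\varepsilon\kappa .$$

Brackets of monomials in $X,Y$ are nonnegative. Dropping the $\alpha^2$ and $\beta^2$ terms of $q^2$ therefore gives

$$[(1+\varepsilon X)Xq^2]\ge2\alpha\beta(m_1+\varepsilon m_2)=2\kappa .$$

By (3), the left side of (2) is at most $\sigma^2(m_1+\varepsilon m_2)-\varepsilon\kappa$. This proves (2).

It follows that $(1+aX/M)^Mf$ is admissible for every integer $M\ge1$. As $M\to\infty$, its coefficients and their derivatives converge to those of $e^{aX}f$. The limit satisfies (H1) with the wedge $\Sigma+\mathbb N(1,0)$, which has $u=\infty$.

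At a point of this wedge, take $D$ with $[D]=0$ for the limit series. Writing $[\cdot]_M$ for the brackets of the $M$-th series, apply (H2) to $D-[D]_M/[1]_M$ for large $M$. This operator has the same $\sigma$ and tends to $D$, so (H2) passes to the limit. Repeating the argument with $Y$ in place of $X$ proves (b).

**Proof of (c).** A quadrant is closed under increasing either index, and the multiplier equals $1$ at $\theta=0$. Thus (H1) is preserved. We have

$$D\,e^{\theta\eta(X-Y)}=e^{\theta\eta(X-Y)}D',\qquad D'=D+\eta(X-Y),$$

and $\sigma(D')=\sigma(D)$. Hence (H2) for the new series and $D$ is exactly (H2) for $f$ and $D'$.

**Proof of (d).** By symmetry, it suffices to delete the monomials with $i-j>u'$ for an integer $u'$. The support remains a wedge. Fix a point $(i,j)$ in it, and write $[\cdot]'$ for the new bracket. For a monomial $R$ with $r$ factors $X$ and $r'$ factors $Y$, we have $[R]'=[R]$ if $i-j+r'-r\le u'$, and $[R]'=0$ otherwise. In particular, $[XY]'=[XY]$. Suppose that $[D]'=0$.

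If $i-j<u'$, then $[D]=[D]'=0$. The only term of $D^2$ that can be lost is $c_2^2Y^2$, whose bracket is nonnegative. Thus $[D^2]'\le[D^2]\le\sigma(D)^2[XY]$.

If $i-j=u'$, put $E=D-c_2Y$. Then $[E]=[D]'=0$ and $\sigma(E)=c_1$. In $D^2=E^2+2c_2YE+c_2^2Y^2$, all terms of $E^2$ survive, and the only other surviving term is $2c_1c_2XY$. Therefore

$$[D^2]'=[E^2]+2c_1c_2[XY]\le(c_1^2+2c_1c_2)[XY]\le(c_1+c_2)^2[XY].\qquad\blacksquare$$

### A.3 Proofs of Theorem 3.1 and Corollary 3.2

We may assume that $Z\not\equiv0$, so that $Z>0$ on the open positive orthant. Fix $(a,b)$ there and $\eta\in\mathbb R^n$. Replace $(a,b)$ in (1) by $(a+\theta\eta,b-\theta\eta)$. Each exponential becomes

$$e^{\theta\eta_k(X-Y)}\,e^{a_kX+b_kY},$$

so the resulting series is admissible by Lemma A.1.

Its coefficient at $(N,N)$ is $z(\theta)=Z(a+\theta\eta,b-\theta\eta)$. Apply (H2) to $D=\partial-z'(0)/z(0)$, which has $[D]=0$ and $\sigma(D)=0$. This gives

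$$z''(0)-\frac{z'(0)^2}{z(0)}\le0 .$$

Since $a,b,\eta$ were arbitrary, $\log Z$ is concave on every segment of the open orthant along which $a+b$ is constant. The log-concavity inequality extends to the closed orthant by continuity. For $(\mu,\nu)=(\rho+h,\rho-h)$, the cell masses are affine in $h$ and $a+b$ is fixed. Together with Appendix A.1, this proves Theorem 3.1.

Exchanging the samples sends $S$ to $-S$ and $\theta$ to $-\theta$. For a symmetric band, $\mathbb P_\theta(S\in\mathcal B)$ is therefore even. If $0\le\theta\le\theta'\le1$, then $\theta$ is a convex combination of $\theta'$ and $-\theta'$, so log-concavity gives $\mathbb P_\theta(S\in\mathcal B)\ge\mathbb P_{\theta'}(S\in\mathcal B)$. Finally, for $c\ge0$, the event $\{\sup_tw(t)|S(t)|\le c\}$ is a symmetric band. $\blacksquare$

### A.4 Proof of Theorem 3.3

**(a)** Independently of the samples, draw a Poisson process of *gates* $(t,k)\in\mathbb R\times\mathbb N$. Its intensity on level $k$ is $s\,(V(t,k+1)-V(t,k))\,dt$. Let $G$ be the event that $|S(t)|\le k$ at every gate $(t,k)$.

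Given $S$, the violating gates have total intensity $s\int V(t,|S(t)|)\,dt$. Hence

$$\mathbb P_\theta(G)=\mathbb E_\theta\exp\Big(-s\int V(t,|S(t)|)\,dt\Big).$$

Given the gates, $G$ is a symmetric band event. Apply Corollary 3.2 and average over the gates.

**(b)** Taking $V(t,k)=k/N$ shows that $\mathbb E_\theta e^{-sW}$ is nonincreasing. It is a polynomial in $\theta$, so strictness follows if it is nonconstant. We prove nonconstancy for $W_p^p$ with any $1\le p\le2$, for use in Appendix A.7.

Let $\xi\in\mathbb R^N$ have independent symmetric stable coordinates with characteristic function $e^{-s|t|^p/N}$. Its law has full support. For a finite signed measure $\tau$, set

$$\Phi_\tau(\xi)=\int e^{\mathrm i\langle\xi,\operatorname{sort}(x)\rangle}\,\tau^{\otimes N}(dx).$$

Fubini's theorem gives

$$\mathbb E_{\mu,\nu}\,e^{-sW_p^p}=\mathbb E_\xi\big[\Phi_\mu(\xi)\overline{\Phi_\nu(\xi)}\big].\tag{6}$$

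The coefficient of $\theta^{2N}$ in $\mathbb E_\theta e^{-sW_p^p}$ is thus $(-1)^N\mathbb E_\xi|\Phi_h(\xi)|^2$.

Choose $t$ with $\delta(t)=h((-\infty,t])\ne0$. The image of $h^{\otimes N}$ under sorting gives mass $\delta(t)^N\ne0$ to $(-\infty,t]^N$. Its Fourier transform $\Phi_h$ is therefore a nonzero continuous function, and the coefficient does not vanish.

For the mean, write

$$N\,\mathbb E_\theta W=\int\sum_{k\ge0}\mathbb P_\theta(|S(t)|>k)\,dt .$$

Each term is nondecreasing by Corollary 3.2. With $r=\rho((-\infty,t])$,

$$\mathbb P_\theta(S(t)=0)=\sum_{j=0}^N\binom Nj^2\big(r^2-\theta^2\delta(t)^2\big)^j\big((1-r)^2-\theta^2\delta(t)^2\big)^{N-j}.$$

This is strictly decreasing on $[0,1]$ whenever $\delta(t)\ne0$. By right-continuity, such $t$ form a set of positive Lebesgue measure. $\blacksquare$

### A.5 Proof of Proposition 3.4

As in Appendix A.1, it suffices to treat constraints at finitely many times, all in some interval $[0,T]$. For $N\ge2\int_0^T\rho$, define two probability measures with densities $(\rho\pm h)/N$ on $[0,T]$, placing their remaining masses at $T+1$. They are affine in $h$, and their sum does not depend on $h$. Theorem 3.1 therefore applies.

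As $N\to\infty$, the multinomial counts in the cells of $[0,T]$ converge in law to independent Poisson counts with the required means. Log-concavity passes to the limit. The proofs of Corollary 3.2 and Theorem 3.3(a) use only this log-concavity and the exchange of the two samples, so they apply unchanged. For the last assertion, take $V(t,k)=k\,\mathbf 1_{[0,T]}(t)$. $\blacksquare$

### A.6 Proof of Theorem 3.5

A function $\varphi$ on an integer lattice, with values in $\mathbb R\cup\{\infty\}$, is *M-convex* if it has the following exchange property. Whenever $\varphi(z),\varphi(z')<\infty$ and $z_v>z'_v$, some $v'$ with $z_{v'}<z'_{v'}$ satisfies

$$\varphi(z)+\varphi(z')\ge\varphi(z-e_v+e_{v'})+\varphi(z'+e_v-e_{v'}).$$

Let $\mathcal N$ be the linear map $w^\alpha\mapsto w^\alpha/\alpha!$. We use three facts from Brändén and Huh (2020) about Lorentzian polynomials, a class of homogeneous polynomials with nonnegative coefficients.

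1. If $\varphi$ is M-convex on $\mathbb N^n$, then $\mathcal N\big(\sum_\alpha e^{-\varphi(\alpha)}w^\alpha\big)$ is Lorentzian (Theorem 3.14).
2. If $\mathcal N(f)$ and $\mathcal N(g)$ are Lorentzian, then so is $\mathcal N(fg)$ (Corollary 3.8).
3. The class contains all nonnegative linear forms and is closed under partial derivatives. Its members are log-concave on the nonnegative orthant (Section 2, in particular Theorem 2.30).

Suppose first that the measures $\mu$ under comparison are supported on a finite set $I$, and that $\nu$ is supported on a finite set $J$. Regard $I$ and $J$ as disjoint. For $z\in\mathbb Z^{I\cup J}$, let $\varphi(z)$ be the least cost of a nonnegative integer transport matrix with row sums $(z_i)_{i\in I}$ and column sums $(-z_j)_{j\in J}$. Set $\varphi(z)=\infty$ if there is no such matrix, or if some $z_j<-N$.

This function is M-convex by a standard flow argument (Murota 2003). Let $\pi,\pi'$ be optimal for $z,z'$. Their difference is a flow with net outflow $z-z'$. It therefore contains a simple directed path from $v$ to some $v'$ with $z_{v'}<z'_{v'}$. Transfer one unit along this path from $\pi$ to $\pi'$. Both matrices remain nonnegative, and their sum is unchanged. The two new margin vectors lie coordinatewise between $z$ and $z'$, so they respect the bound $-N$. This proves the exchange property.

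With $e_J=\sum_{j\in J}e_j$, put

$$A(w)=\sum_ze^{-\varphi(z)}w^{z+Ne_J},\qquad L(w)=\sum_{j\in J}\nu_jw_j .$$

Facts 1–3 show that $\mathcal N(AL^N)$ is Lorentzian. If $\mathbf y$ is the count vector of the second sample, then $L^N=\mathbb E\,w^{\mathbf y}$. For $\mathbf x\in\mathbb N^I$ with $|\mathbf x|=N$, the coefficient of $w^{\mathbf x+Ne_J}$ in $AL^N$ is thus $\mathbb E\,e^{-\varphi(\mathbf x-\mathbf y)}$.

Differentiate $\mathcal N(AL^N)$ exactly $N$ times in each $w_j$ with $j\in J$, and then set these variables to zero. The result is the log-concave polynomial

$$Q(w)=\sum_{|\mathbf x|=N}\mathbb E\big[e^{-\varphi(\mathbf x-\mathbf y)}\big]\frac{w^{\mathbf x}}{\mathbf x!},$$

which satisfies $N!\,Q(\mu)=K(\mu,\nu)^N$. Unless $Q\equiv0$, the function $Q^{1/N}$ is positive on the open orthant, quasi-concave, and homogeneous of degree one. It is therefore concave there, and on the closed orthant by continuity.

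For general measures $\mu,\mu',\nu$, replace each by the empirical measure of $M$ independent draws. The value of $K^N$ at any fixed mixture of the first two is a finite combination of V-statistics with bounded kernels. It converges in probability to its population value as $M\to\infty$, so the concavity inequality passes to the limit. Concavity in $\nu$ follows by exchanging the two spaces. $\blacksquare$

### A.7 Proof of Corollary 3.6

**(a)** Use the cost $c(x,y)=s|x-y|^p/N$, and write $k(\alpha,\beta)=K(\rho+\alpha h,\rho+\beta h)$. This function is symmetric and concave in each argument. By (6) and Cauchy–Schwarz,

$$k(\alpha,\alpha)+k(\beta,\beta)\ge2\sqrt{k(\alpha,\alpha)k(\beta,\beta)}\ge2k(\alpha,\beta).$$

For $0\le\theta<\theta'\le1$, put $\lambda=(1+\theta/\theta')/2$. Applying concavity in both arguments gives

$$\begin{aligned}k(\theta,-\theta)&\ge\big(\lambda^2+(1-\lambda)^2\big)k(\theta',-\theta')+\lambda(1-\lambda)\big(k(\theta',\theta')+k(-\theta',-\theta')\big)\\&\ge k(\theta',-\theta').\end{aligned}$$

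Thus the polynomial $\mathbb E_\theta e^{-sW_p^p}=k(\theta,-\theta)^N$ is nonincreasing on $[0,1]$. It is nonconstant by Appendix A.4, so it is strictly decreasing.

**(b)** Let $d$ be the metric. Take $c=s\,d^p/N$ for the first inequality. For the second, take $c=0$ where $d\le r$ and $c=\infty$ elsewhere.

Let $g_1,g_2,\dots$ be independent Haar-distributed rotations of the sphere, or translations of the torus. Invariance gives $K(g_m\mu,\nu)=K(\mu,\nu)$, and concavity gives

$$K\Big(\frac1M\sum_{m=1}^Mg_m\mu,\ \nu\Big)\ge K(\mu,\nu).$$

The $N$-th power of the left side is a V-statistic in the $g_m$ with a bounded kernel. The Haar average of $g\mu$ is $\nu$, so this statistic converges in probability to $K(\nu,\nu)^N$. Hence $K(\nu,\nu)\ge K(\mu,\nu)$. $\blacksquare$
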